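# The Volatility Limit of Arbitrage

Claude

*Autonomous unpublished manuscript*

**Abstract**

We measure what arbitrageurs lose by estimating idiosyncratic volatilities along with alphas. The setting is the factor model of Da, Nagel, and Xiu, with $N$ assets, $T$ periods, Gaussian shocks, observed exposures, and symmetrically distributed alphas. They show that the loss vanishes when $T$ is a power of $N$ between $1/2$ and $1$. We determine the worst-case loss for $(\log N)^d\le T\le N^{d'}$, where $d>3/2$ and $d'<1$. Up to a vanishing additive error, the largest fraction of a volatility-informed Bayesian's Sharpe ratio that can be guaranteed is asymptotically $\exp\{-(\log N)^2/(4T)\}$. In the range $\log N\ll T\le N^{d'}$, the loss vanishes in every economy if and only if $T/(\log N)^2\to\infty$. If $\log N\ll T\ll(\log N)^2$, the informed Sharpe ratio can diverge while every feasible one tends to zero, even though all volatilities converge uniformly to one.

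**Keywords:** Limits to Arbitrage, Idiosyncratic Volatility, Rare and Weak Signals, Empirical Bayes, Minimax Lower Bound

## 1 Introduction

A familiar principle in portfolio choice holds that means are hard to estimate and variances are easy (Merton, 1980), and that errors in means are the ones that matter (Chopra and Ziemba, 1993). An arbitrageur who searches a large cross-section, however, uses volatilities for more than sizing positions. They also determine which past returns count as evidence of mispricing. How accurately must volatilities be known for this purpose?

Da, Nagel, and Xiu (2024), henceforth DNX, provide a framework for this question. Their benchmark is a Bayesian arbitrageur who does not observe alphas but knows their prior, the factor realizations, and every idiosyncratic volatility. Their Theorem 3 shows that a strategy using only returns and exposures matches this benchmark for all admissible priors, provided $N^{d}\lesssim T\lesssim N^{d'}$ with $d>1/2$ and $d'<1$. They conclude that unknown volatilities add nothing to the statistical limit of arbitrage.

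We determine how far that theorem can be improved. The required sample length falls from a power of $N$ to $T\gg(\log N)^2$, and this condition is sharp. It follows from an exact formula. For $(\log N)^d\le T\le N^{d'}$ with $d>3/2$ and $d'<1$, the fraction of the benchmark Sharpe ratio that can be guaranteed is asymptotically

$$\lambda=\exp\Big\{-\frac{(\log N)^2}{4T}\Big\},$$

and the corresponding fraction of utility is $\lambda^2$. We construct an economy in which no feasible strategy does better, even if it knows the prior. We also construct one strategy that does at least this well in every economy.

The obstacle is not a failure to estimate volatilities consistently, which requires only $T\gg\log N$. With rare and weak alphas, optimal positions are exponential in the $t$-statistics, so very small volatility errors change them by large factors. When $\log N\ll T\ll(\log N)^2$, knowledge of volatilities alone can separate a near-arbitrage from a Sharpe ratio of zero.

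Our analysis relates to nonparametric empirical Bayes estimation. For known variances, see Brown and Greenshtein (2009), Jiang and Zhang (2009), Polyanskiy and Wu (2021), and Chen and Wu (2026). For unknown variances, Ho (2025) obtains nearly parametric regret against an oracle that does not know the variances either, so the gap we study does not enter that regret. Chen, Deb, and Ignatiadis (2026) use an oracle that knows them, and bound squared regret by $1/N+1/T$ up to logarithms. When Sharpe ratios are of order one, the entire Bayes gain per asset is of order $T/N$ in their units. Their bound exceeds this gain once $T\ll\sqrt N$. We therefore need bounds that are multiplicative in the gain.

We also draw on work about studentization. Our example uses the conjugate variance prior and moderated statistic of Smyth (2004). Lu and Stephens (2019) and Tresoldi, Xiang, and McCullagh (2023) develop related posterior calculations. Logarithmic sample-size conditions appear in Fan, Hall, and Yao (2007); see also Delaigle, Hall, and Jin (2011). Those papers concern the calibration of tests, whereas the loss here persists when all sampling distributions are known exactly. Our least favorable signal sits where the two branches of the detection boundary of Ingster (1997) and Donoho and Jin (2004) meet.

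Section 2.1 sets up the model. Section 2.2 gives the example and the bound, Section 2.3 constructs the strategy that attains it, and Section 2.4 derives the critical sample length. Section 3 concludes. The appendices contain the proofs.

## 2 Main Theoretical Results

### 2.1 Model Setup and the Informed Benchmark

Excess returns on $N$ assets satisfy

$$r_t=\alpha+\beta\xi_t+u_t,\qquad t=1,\dots,T.$$

The $N\times K$ matrix $\beta$ is observed, and $K$ is fixed. The factors $\xi_t$, which include risk premia, are latent. The idiosyncratic covariance matrix is $\Sigma_u=\mathrm{diag}(\sigma_i^2)$. All limits are taken as $N\to\infty$, with $T$ depending on $N$. An *economy* is a sequence of such models that satisfies the conditions of DNX's Theorem 3, apart from its restriction on $T$:

**Assumption 1.**

*(a) $u_{it}=\sigma_i\varepsilon_{it}$, with $\varepsilon_{it}$ i.i.d. standard normal. The $\sigma_i$ are i.i.d., and the ratios $s_i=\alpha_i/\sigma_i$ are i.i.d. and symmetric. The collections $(\varepsilon_{it})$, $(s_i)$, and $(\Sigma_u,\beta,\xi)$ are independent. Given $\Sigma_u$, $\beta$ and $\xi$ are independent.*

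*(b) $\mathrm E\max_i\alpha_i^2\to0$, and $\mathrm E[s_i^2;|s_i|\ge c_N]=o(1/N)$ for some $c_N\to0$.*

*(c) $\max_i\sigma_i$, $\max_i\sigma_i^{-1}$, $\max_{i,k}|\beta_{ik}|$, and $N\|(\beta^\top\beta)^{-1}\|$ are $O_{\mathrm P}(1)$.*

A strategy $w$ is *feasible* if it is a measurable function of $(r_1,\dots,r_T,\beta)$ and $w^\top\beta=0$. For fixed risk aversion $\kappa>0$, its Sharpe ratio and utility are

$$S(w)=\frac{w^\top\alpha}{\sqrt{w^\top\Sigma_uw}},\qquad U(w)=w^\top\alpha-\frac\kappa2w^\top\Sigma_uw,$$

with $S(0)=0$. Note that $2\kappa U(w)\le S(w)^2$.

Let $\mathbb M_\beta=I-\mathbb P_\beta$, where $\mathbb P_\beta$ projects onto the columns of $\beta$. The informed benchmark is $\widetilde w=\kappa^{-1}\mathbb M_\beta\Sigma_u^{-1}\mathrm E(\alpha\mid r,\beta,\xi,\Sigma_u)$. With $\check s_i=s_i+T^{-1}\sum_t\varepsilon_{it}$, define

$$S^{\rm OPT}=\big(N\,\mathrm E[\mathrm E(s_i\mid\check s_i)^2]\big)^{1/2}.$$

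Write $x\simeq y$ if $x=y+o_{\mathrm P}(1+|y|)$. DNX's Theorem 1 and Corollary 1 show that, in every economy and for every feasible $w$,

$$S(\widetilde w)\simeq S^{\rm OPT},\qquad 2\kappa U(\widetilde w)\simeq(S^{\rm OPT})^2,\qquad S(w)\le S^{\rm OPT}+o_{\mathrm P}(1+S^{\rm OPT}).\tag{1}$$

Under its restriction on $T$, their Theorem 3 supplies a single feasible $w$ such that, in every economy,

$$S(w)\simeq S(\widetilde w)\quad\text{and}\quad U(w)\simeq U(\widetilde w).\tag{2}$$

Throughout, we write

$$\ell=\log N,\qquad h=\log\ell,\qquad\lambda=e^{-\ell^2/(4T)}.$$

### 2.2 A Sharpe Ratio Bound under Unknown Volatilities

The following example has two parameters. The first, $\bar S$, sets the benchmark Sharpe ratio. The second, $\nu_0$, sets the precision of the volatility prior.

**Example 1.** *Let $\beta$ be a column of ones and let $\xi_t$ be i.i.d. standard normal. Independently, let $\nu_0/\sigma_i^2\sim\chi^2_{\nu_0}$. Let $\sqrt T s_i$ equal $\mu$ and $-\mu$ with probability $\rho/2$ each, and zero otherwise, where*

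$$\mu=\sqrt{\ell/2}-h,\qquad N\rho^2\mu^2\sinh(\mu^2)=T\bar S^2.$$

**Theorem 1.** *Suppose that $T/\ell\to\infty$, $T\le\ell^3$, $\nu_0/\ell\to\infty$, and $1\le\bar S\le e^{\sqrt\ell}$. Suppose also that $\nu:=T+\nu_0\ge\ell^d$ for some fixed $d>3/2$. Then Example 1 satisfies Assumption 1, $\max_i|\sigma_i-1|=o_{\mathrm P}(1)$, and $S^{\rm OPT}/\bar S\to1$. Moreover, every feasible strategy satisfies*

$$|S(w)|\le(1+o_{\mathrm P}(1))\,e^{-\ell^2/(4\nu)}\,S^{\rm OPT}+o_{\mathrm P}(1).$$

*This includes strategies tailored to the example, and remains true if the factors are observed.*

A heuristic explains the constant. Here $\rho=N^{-3/4+o(1)}$, and the informed arbitrageur's position in asset $i$ is nearly proportional to $\sinh(\mu X_i)$, where $X_i=\sqrt T\check s_i$. Profits come from assets with $|X_i|\approx2\mu$. A relative error $\epsilon$ in $\sigma_i$ changes such a position by a factor of about $e^{2\mu^2\epsilon}\approx N^{\epsilon}$. Since $\epsilon$ has variance near $1/(2\nu)$, positions carry lognormal noise with log-variance $\ell^2/(2\nu)$. Such noise scales a Sharpe ratio by $e^{-\ell^2/(4\nu)}$. The theorem shows that no way of processing the data avoids this loss.

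### 2.3 Constructing an Arbitrage Portfolio That Attains the Bound

We next show that no economy is asymptotically worse than Example 1. The strategy chooses among a short list of trading rules, using a small validation sample.

Let $\mathcal D$ consist of the functions $g(x)=xe^{p(|x|)}$, where $p$ is continuous and piecewise linear on $[0,\infty)$ and satisfies three conditions:

- It has at most $h^2\sqrt\ell$ knots, counting the origin, all in $[0,2\sqrt\ell]$.
- It vanishes from its last knot onward, and $|p|\le\ell^2$.
- Its knots, and its values at the knots, are integer multiples of $\lceil\ell\rceil^{-2}$.

Thus $\log|\mathcal D|=O(h^3\sqrt\ell)$, so the list has $N^{o(1)}$ entries. Each $p$ is $\ell^5$-Lipschitz for large $N$.

**Algorithm 1.** *Inputs: $r_1,\dots,r_T$ and $\beta$. Set $m=\lceil T/(h\ell)\rceil$ and $n=T-m$.*

*S1. From the first $n$ periods, compute*

$$\widehat\alpha=\frac1n\sum_{t\le n}\mathbb M_\beta r_t,\qquad\widehat\sigma_i^2=\frac1n\sum_{t\le n}\big((\mathbb M_\beta r_t)_i-\widehat\alpha_i\big)^2,\qquad\widehat\tau_i=\frac{\sqrt n\,\widehat\alpha_i}{\widehat\sigma_i}.$$

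*S2. Let $\widehat\Sigma_u=\mathrm{diag}(\widehat\sigma_i^2)$. For each $g\in\mathcal D$, form $w_g=\mathbb M_\beta\widehat\Sigma_u^{-1/2}g(\widehat\tau)$, applying $g$ entrywise. Unless $w_g=0$, rescale it so that $w_g^\top\widehat\Sigma_uw_g=1$.*

*S3. Compute $\widehat S_g=m^{-1}\sum_{t>n}w_g^\top r_t$, and let $\widehat g$ maximize it.*

*Output: $\widehat w=\kappa^{-1}\max(\widehat S_{\widehat g},0)\,w_{\widehat g}$.*

**Theorem 2.** *Suppose that $\ell^d\le T\le N^{d'}$ for fixed $d>3/2$ and $d'<1$. In every economy,*

$$S(\widehat w)\ge(1-o_{\mathrm P}(1))\,\lambda S^{\rm OPT}-o_{\mathrm P}(1),\qquad 2\kappa U(\widehat w)\ge(1-o_{\mathrm P}(1))\,(\lambda S^{\rm OPT})^2-o_{\mathrm P}(1).$$

The proof rests on three facts. First, studentization is asymptotically no more harmful than inflating the noise variance by a factor of about $1+\ell/T$. Second, under any symmetric prior, the elasticity of the squared Bayes Sharpe ratio with respect to the noise variance is at most about $\ell/2$ in magnitude, up to a negligible additive term. Together these give the factor $\lambda^2$. Third, the Bayes rule is essentially a ratio of log-convex functions, so $\mathcal D$ approximates it multiplicatively. A validation fraction of $o(1/\ell)$ then suffices, and by the second fact it costs nothing in the limit.

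### 2.4 The Critical Sample Length

The two theorems give the same constant.

**Corollary 1.** *Let $T$ be as in Theorem 2 and fix $\epsilon>0$. No feasible strategy satisfies either inequality of Theorem 2 in every economy with $(1+\epsilon)\lambda$ in place of $\lambda$.*

In particular, if $T/\ell^2\to c\in(0,\infty)$, the best guaranteed fraction of the benchmark Sharpe ratio is $e^{-1/(4c)}$.

**Corollary 2.** *Suppose that $T/\ell\to\infty$ and $T\le N^{d'}$ for fixed $d'<1$.*

*(a) Some feasible strategy satisfies (2) in every economy if and only if $T/\ell^2\to\infty$.*

*(b) If $\liminf T/\ell^2>0$, then $S(\widehat w)\to\infty$ in probability in every economy with $S^{\rm OPT}\to\infty$.*

*(c) If $T/\ell^2\to0$, there is an economy with $\max_i|\sigma_i-1|=o_{\mathrm P}(1)$ and $S^{\rm OPT}\to\infty$ in which $S(w)=o_{\mathrm P}(1)$ for every feasible $w$.*

Parts (b) and (c) bear on arbitrage pricing. At or above the critical length, the absence of feasible near-arbitrage restricts $S^{\rm OPT}$. Below it, $S^{\rm OPT}$ can explode without attracting any arbitrageur who relies on the return history.

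Part (a) concerns matching the informed benchmark, which is the conclusion displayed in DNX's Theorem 3. It does not exclude a strategy that is best among equally uninformed ones in shorter samples.

## 3 Conclusion

In the DNX model, volatility uncertainty is harmless with far shorter samples than previously established. It becomes a separate limit to arbitrage when $T$ is of order $(\log N)^2$, and its worst-case cost has a closed form. This scale is close to common practice: with 4,000 stocks, $(\log N)^2\approx69$, while DNX use 60-month windows. Our error terms vanish slowly, however, and $\lambda$ describes a worst case, so it should not be read as an estimate of the loss in their data. We have not determined the exact fraction when $T\le(\log N)^{3/2+o(1)}$, and we have not treated non-Gaussian shocks.

## Appendix A Mathematical Proofs

Statements hold for all sufficiently large $N$, and $C$ denotes an absolute constant that may change between occurrences. We write $\phi_v$ for the $\mathcal N(0,v)$ density and $\phi=\phi_1$. A subscript $\theta$ on $\mathrm P$ or $\mathrm E$ denotes conditioning on $\theta$.

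For a bounded symmetric $\theta\sim G$ and an independent standard normal $Z$, let $X_v=\theta+\sqrt vZ$ have density $f_v$. Define

$$\psi_v(x)=\mathrm E(\theta\mid X_v=x),\qquad F_v=\psi_v^2f_v,\qquad J(v)=\int F_v.$$

The function $J$ is nonincreasing. We omit $v$ when $v=1$. In that case,

$$f=\phi B,\qquad\psi=B'/B,\qquad B(x)=\int e^{-\theta^2/2}\cosh(\theta x)\,dG(\theta).$$

### A.1 Proof of Theorem 1

**Step 1.** We verify the properties of the example. Since $\nu_0/\ell\to\infty$, chi-square tail bounds give $\max_i|\sigma_i-1|=o_{\mathrm P}(1)$. With $j=\lceil\ell\rceil$, we have $\mathrm E\sigma_i^{2j}\le2^j$, and so $\mathrm E\max_i\sigma_i^2\le(N2^j)^{1/j}\le2e$. Also $|s_i|\le\mu/\sqrt T\to0$. Hence Assumption 1 holds.

Let $\theta_i=\sqrt Ts_i$. Then $(S^{\rm OPT})^2=NJ/T$ and $B(x)=1-\rho+\rho e^{-\mu^2/2}\cosh(\mu x)$. Since $\ell\ge2\mu^2+4\mu h$,

$$\rho^2e^{3\mu^2+2\mu h}\le CT\bar S^2e^{-2\mu h}\to0.$$

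Thus $B\to1$ uniformly on $|x|\le2\mu+h$, while $B\ge1-\rho$ everywhere. Moreover,

$$\phi(x)\sinh^2(\mu x)=\tfrac14e^{2\mu^2}\{\phi(x-2\mu)+\phi(x+2\mu)\}-\tfrac12\phi(x),$$

and this function has a vanishing share of its integral on $|x|>2\mu+h$. Therefore

$$J=\int\phi\,B'^2/B=(1+o(1))\rho^2\mu^2\sinh(\mu^2),$$

which gives $S^{\rm OPT}/\bar S\to1$.

**Step 2.** We compute the posterior when volatilities are unknown. Let $e_{it}=\alpha_i+u_{it}$, and let $\mathcal I$ be generated by all the $e_{it}$ and the factors. Every feasible strategy is $\mathcal I$-measurable. Define

$$\bar\sigma_i^2=\frac{\nu_0+\sum_te_{it}^2}{\nu},\qquad W_i=\frac{\bar\sigma_i}{\sigma_i},\qquad Y_i=\frac{\sum_te_{it}}{\sqrt T\,\bar\sigma_i},\qquad\eta_i=\mathrm E(\theta_i/W_i\mid\mathcal I).$$

Drop the index $i$. Given $\theta=0$, conjugacy shows that $\nu W^2\sim\chi^2_\nu$ independently of $(e_t)$, and $YW$ is standard normal. Let $\mathrm E_W$ integrate $W$ against this law.

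The likelihood ratio of $((e_t),\sigma)$ under $\theta$, relative to $\theta=0$, is $e^{\theta YW-\theta^2/2}$. So the data have density $\mathrm E_WB(YW)\ge1-\rho$ relative to their law under $\theta=0$, and

$$\eta=\frac{\rho\mu e^{-\mu^2/2}\,\mathrm E_W[W^{-1}\sinh(\mu YW)]}{\mathrm E_WB(YW)}.$$

An increasing and a decreasing function of $W$ have nonpositive covariance. Hence

$$|\mathrm E_W[W^{-1}\sinh(\mu YW)]|\le\mathrm E_W[W^{-1}]\,|\mathrm E_W\sinh(\mu YW)|,$$

where $\mathrm E_W[W^{-1}]\to1$. The posterior of $W$ is its null law tilted by the increasing function $B(YW)$. The same fact therefore gives

$$\mathrm E(\theta^2/W^2\mid\mathcal I)\le\mu^2\,\mathrm E_W[W^{-2}]\le2\mu^2.\tag{A.1}$$

Let $W'$ be an independent copy of $W$ under the null law, and let $\bar W^2=(W^2+W'^2)/2$, so that $2\nu\bar W^2\sim\chi^2_{2\nu}$. Using $\sinh x\sinh y\le\frac12\cosh(x+y)$ and $W+W'\le2\bar W$, we obtain

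$$\mathrm E\eta^2\le(1+o(1))\,\tfrac12\rho^2\mu^2e^{-\mu^2}\,\mathrm E_0\cosh(2\mu Y\bar W).$$

By independence, $\mathrm E_0Y^{2k}\,\mathrm E_WW^{2k}=(2k)!/(2^kk!)$. Expanding the hyperbolic cosine and inserting chi-square moments gives, with $q=2\mu^2$,

$$\mathrm E_0\cosh(2\mu Y\bar W)=\sum_{k\ge0}\frac{q^k}{k!}\pi_k,\qquad\pi_k=\prod_{j=0}^{k-1}\frac{\nu+j}{\nu+2j}.$$

Consequently, for $Q$ Poisson with mean $q$,

$$N\,\mathrm E\eta^2/T\le(1+o(1))\,\bar S^2\,\mathrm E\pi_Q.\tag{A.2}$$

**Step 3.** We bound $\mathrm E\pi_Q$. Put $\nu'=\nu+4q$ and $x=(2q-1)/(2\nu')$. For $k\le2q$,

$$\log\pi_k\le-\frac{k(k-1)}{2\nu'}\le\frac{q^2}{2\nu'}-xk.$$

Also $\pi_k\le1$ for all $k$, $\mathrm P(Q>2q)\le e^{-q/3}$, and $\mathrm Ee^{-xQ}\le e^{-qx+qx^2/2}$. Since $q=\ell-O(h\sqrt\ell)$,

$$\mathrm E\pi_Q\le\exp\Big\{-\frac{\ell^2}{2\nu}+O\Big(\frac{h\ell^{3/2}}{\nu}+\frac{\ell^3}{\nu^2}\Big)\Big\}+e^{-q/3}=(1+o(1))e^{-\ell^2/(2\nu)}.\tag{A.3}$$

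**Step 4.** Let $w$ be $\mathcal I$-measurable and put $z_i=\bar\sigma_iw_i$. Then

$$\sqrt T\,w^\top\alpha=\sum_iz_i\theta_i/W_i,\qquad w^\top\Sigma_uw=\sum_iz_i^2/W_i^2.$$

Given $\theta_i$, the variable $\nu W_i^2$ is noncentral chi-square with $\nu$ degrees of freedom and noncentrality at most $\ell=o(\nu)$. Hence $\max_i|W_i-1|=o_{\mathrm P}(1)$.

Given $\mathcal I$, the variables $\theta_i/W_i$ are independent. By (A.1), $\sum_iz_i(\theta_i/W_i-\eta_i)=O_{\mathrm P}(\mu\|z\|)$. Cauchy–Schwarz now yields

$$|S(w)|\le(1+o_{\mathrm P}(1))\,\|\eta\|/\sqrt T+o_{\mathrm P}(1).$$

The $\eta_i^2/T$ are i.i.d. and bounded by $2\mu^2/T\to0$. Chebyshev's inequality gives $\|\eta\|/\sqrt T\le(N\mathrm E\eta_1^2/T)^{1/2}+o_{\mathrm P}(1)$. Equations (A.2) and (A.3) complete the proof. ∎

### A.2 Proof of Theorem 2

Steps 1–4 find a rule in $\mathcal D$ with the required population performance. Step 5 evaluates its portfolio, and Step 6 treats validation. We repeatedly use that $h^k\ell^{3/2}/n\to0$ for every fixed $k$, and that $\lambda^{-1}=e^{o(\sqrt\ell)}$.

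**Step 1.** We simplify the prior. After enlarging $c_N$, we may assume that $n^{-1/2}\le c_N\le1$ and $N\,\mathrm P(|s_i|\ge c_N)\to0$. Condition the law of $s_i$ on $|s_i|<c_N$. Then mix in the uniform law on $\{\pm n^{-1/2}\}$ with weight $N^{-2}$. These operations change the law of the whole economy by $o(1)$ in total variation.

The first operation lowers $(S^{\rm OPT})^2$ by at most $N\mathrm E[s_i^2;|s_i|\ge c_N]=o(1)$. Indeed, revealing whether $|s_i|<c_N$ can only raise the second moment of the posterior mean. The second lowers it by at most $4/N$, as one sees by inserting the previous posterior mean into

$$\mathrm E[\mathrm E(s\mid\check s)^2]=\max_\varphi\mathrm E[2s\varphi(\check s)-\varphi(\check s)^2].$$

We may therefore assume that $\theta_i:=\sqrt n\,s_i\sim G$ satisfies

$$|\theta_i|\le c_N\sqrt n,\qquad\mathrm P(|\theta_i|=1)\ge N^{-2}.\tag{A.4}$$

Let $Z_i/\sqrt n$ and $R_i^2$ be the sample mean and variance, with divisor $n$, of $\varepsilon_{i1},\dots,\varepsilon_{in}$. Then $\theta_i$, $Z_i$, and $R_i$ are independent, with $Z_i$ standard normal and $nR_i^2\sim\chi^2_{n-1}$. Define

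$$X_i=\theta_i+Z_i,\qquad\tau_i=X_i/R_i,\qquad V(g)=\mathrm E[2\theta g(\tau)-g(\tau)^2].$$

Let $k(\theta,x)$ be the density of $\tau$ given $\theta$. Put $L=10\sqrt\ell$, and let $G^\circ$ be the restriction of $G$ to $[-L,L]$, without renormalization. Set

$$f^\circ(x)=\int k(\theta,x)\,dG^\circ,\qquad\psi^\circ(x)=\frac{\int\theta\,k(\theta,x)\,dG^\circ}{f^\circ(x)},\qquad F^\circ=(\psi^\circ)^2f^\circ.$$

**Step 2.** We compare the benchmark with a noisier Gaussian experiment. Let

$$\bar a=\sqrt{2\ell}+3h,\qquad v(x)=1+\frac{x^2}{2n},\qquad v_*=v(\bar a),\qquad H=J(v_*)+\frac1N.$$

For $\Lambda=\ell/2+2\sqrt\ell$, we have $\Lambda\log(T/n)\to0$ and $\Lambda\log v_*\le\ell^2/(2T)+o(1)$. Lemma B2 thus gives $H\ge(1-o(1))\lambda^2J(n/T)$. Since $(S^{\rm OPT})^2=NJ(n/T)/n$,

$$NH/n\ge(1-o(1))(\lambda S^{\rm OPT})^2,\qquad J(1)\le e^{o(\sqrt\ell)}H.\tag{A.5}$$

Let $X_*=\theta+\sqrt{v_*}Z$ and $b=\sqrt{2\ell}+1$. We have $b\sqrt{v_*}\le b+1$. Lemma B1, applied to $\theta/\sqrt{v_*}$, gives

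$$\mathrm E[X_*^2;|X_*|>b+1]\le3H.\tag{A.6}$$

Let $\mathcal A$ be the set of integers in $[\sqrt{2\ell}+h,\sqrt{2\ell}+2h]$. For $a\in\mathcal A$, let $g_a\in\mathcal D$ be the rule supplied by Lemma B4.

**Step 3.** We treat moderate $t$-statistics, uniformly over $a\in\mathcal A$. For $|x'|\le a$, put $\delta(x')=v_*-v(x')\in(0,2\ell/n]$. Convolving $f_{v(x')}$ and $\psi_{v(x')}f_{v(x')}$ with $\phi_{\delta(x')}$ produces $f_{v_*}$ and $\psi_{v_*}f_{v_*}$. By Cauchy–Schwarz,

$$F_{v_*}(x')\le\int F_{v(x')}(x)\,\phi_{\delta(x')}(x'-x)\,dx.$$

Integrate this over $|x'|\le a$. The region $|x-x'|>1$ contributes at most $2a\,e^{-n/(8\ell)}J(1)$, which is $o(H)$ by (A.5).

Now let $|x-x'|\le1$. Split $G$ at $|\theta|=L$ and use the inequality $(u_1+u_2)^2/(f_1+f_2)\le u_1^2/f_1+u_2^2/f_2$. By Lemma B3 and symmetry, the part from $G^\circ$ is $(1+o(1))F^\circ(x)$. The other part is at most $n\phi_{v(x')}(8\sqrt\ell)\le N^{-3}$. Thus

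$$F_{v(x')}(x)\le(1+o(1))F^\circ(x)+N^{-3}.$$

Since $\bar a-|x'|\ge h$, the ratio $\delta(x)/\delta(x')=(\bar a^2-x^2)/(\bar a^2-x'^2)$ lies between $(1-1/h)^2$ and $(1+1/h)^2$. Hence $\phi_{\delta(x')}\le(1+o(1))\phi_{\delta(x)/(1-1/h)^2}$, and the integral of the kernel over these $x'$ is at most $1+o(1)$. It follows that

$$\int_{|x|\le a}F_{v_*}\le(1+o(1))\int_{|x|\le a+1}F^\circ+o(H).$$

If $|\theta|>L$, the event $|\tau|\le2\sqrt\ell$ requires $R>2$ or $|Z|>6\sqrt\ell$. Therefore

$$\mathrm P_\theta(|\tau|\le2\sqrt\ell)\le N^{-4}\quad\text{for }|\theta|>L.\tag{A.7}$$

On $|x|\le a+1$, we have $g_a=(1+o(1))\psi^\circ$ and $|g_a|\le2L$. Combining these facts gives

$$\mathrm E[2\theta g_a(\tau)-g_a(\tau)^2;|\tau|\le a+1]\ge\int_{|x|\le a}F_{v_*}-o(H).\tag{A.8}$$

**Step 4.** We treat large $t$-statistics. Jensen's inequality gives $\int_{|x|>a}F_{v_*}\le\mathrm E[\theta^2;|X_*|>a]$. Also $g_a(\tau)=\tau$ for $|\tau|>a+2$, and $2\theta\tau-\tau^2=\theta^2-(\tau-\theta)^2$. Therefore

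$$\mathrm E[2\theta g_a(\tau)-g_a(\tau)^2;|\tau|>a+1]\ge\int_{|x|>a}F_{v_*}-\int\Delta_a\,dG,\tag{A.9}$$

where

$$\begin{aligned}\Delta_a(\theta)={}&\theta^2\,\mathrm P_\theta(|X_*|>a,\ |\tau|\le a+2)+\mathrm E_\theta[(\tau-\theta)^2;|\tau|>a+2]\\&+C(\theta^2+\ell)\,\mathrm P_\theta(a+1<|\tau|\le a+2).\end{aligned}$$

Let $\bar\Delta$ be the average of $\Delta_a$ over $a\in\mathcal A$. We claim that, uniformly in $\theta$,

$$\bar\Delta(\theta)\le o(1)\,\mathrm E_\theta[X_*^2;|X_*|>b+1]+N^{-2}.\tag{A.10}$$

Suppose first that $|\theta|\ge b+1$. The expectation on the right is then at least $\theta^2/2$, so it suffices to show that each term of $\bar\Delta$ is $o(\theta^2)$.

- For the first term, use (A.7) if $|\theta|>L$. If $|\theta|\le L$, then $X_*-\tau\to0$ in probability, uniformly in $\theta$. The probability in this term is then at most $\mathrm P_\theta(a<|X_*|\le a+3)+o(1)$, which averages to $o(1)$.
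- The second term is at most $\mathrm ER^{-2}+\theta^2\mathrm E(R^{-1}-1)^2\le C(1+\theta^2/n)$.
- The events in the third term are disjoint across $a$, so its average is at most $C\theta^2/h$.

Suppose next that $|\theta|<b+1$. Then

$$\Delta_a(\theta)\le C\ell\,\mathrm P_\theta(|X_*|>a)+C\,\mathrm E_\theta[\tau^2;|\tau|>a].$$

The event $|\tau|>L$ requires $R<1/2$ or $|Z|>3.5\sqrt\ell$, and so has probability at most $N^{-6}$. By Cauchy–Schwarz, it contributes at most $C\ell N^{-3}$. For $|x|\le L$, Lemma B3 and $|v(x)-v_*|\le C\ell/n$ give

$$k(\theta,x)\le Ce^{|x-\theta|}\phi_{v_*}(x-\theta).$$

The identity $e^z\phi_v(z)=e^{v/2}\phi_v(z-v)$ then shows that

$$\Delta_a(\theta)\le C\ell\,\mathrm P_\theta(|X_*|>a-2)+N^{-2}\le C\ell\,e^{-(h-4)^2/4}\,\mathrm P_\theta(|X_*|>b+1)+N^{-2}.$$

The last step uses $\mathrm P(Z>x+y)\le e^{-y^2/2}\,\mathrm P(Z>x)$ for $x,y\ge0$. This proves (A.10).

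By (A.6) and (A.10), some $a\in\mathcal A$ has $\int\Delta_a\,dG=o(H)$. Adding (A.8) and (A.9), the deterministic rule $g=g_a$ satisfies

$$V(g)\ge(1-o(1))H-1/N.\tag{A.11}$$

**Step 5.** Let $M=\max\{0,\max_{g'\in\mathcal D}S(w_{g'})\}$. We show that

$$M\ge(1-o_{\mathrm P}(1))\lambda S^{\rm OPT}-o_{\mathrm P}(1).\tag{A.12}$$

This is trivial when $\lambda S^{\rm OPT}\to0$. Passing to subsequences, we may assume that $\lambda S^{\rm OPT}$ is bounded away from zero. Then (A.5) and (A.11) give $V(g)\ge(1-o(1))H$ and $n=O(NV(g))$.

Multiply $g$ by $\min\{1,\mathrm E[\theta g]/\mathrm Eg^2\}\in(1/2,1]$. This leaves $S(w_g)$ unchanged, does not lower $V:=V(g)$, and ensures that $\mathrm Eg^2\le\mathrm E[\theta g]\le V$.

Write $g_i=g(\tau_i)$ and $\psi_i=\psi(X_i)$. We have $\psi_ig_i\ge0$, $\mathrm E[\psi_ig_i]=\mathrm E[\theta g]$, and $|\psi_i|\le c_N\sqrt n$. Since $|g_i|\le2L+|\tau_i|$, we also have $\max_ig_i^2=o_{\mathrm P}(n)$. Apply Chebyshev's inequality, truncating $g_i^2$ at a level $o(n)$ in the second sum below. This gives

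$$\sum_i\psi_ig_i=N\mathrm E[\theta g]+o_{\mathrm P}(NV),\qquad\sum_ig_i^2\le N\mathrm Eg^2+o_{\mathrm P}(NV).$$

Put $z_i^0=g_i/R_i$. All summands above are nonnegative, and $\max_i|R_i-1|=o_{\mathrm P}(1)$. Therefore

$$2\sum_iz^0_i\psi_i-\|z^0\|^2\ge(1-o_{\mathrm P}(1))NV,\qquad\|z^0\|^2=O_{\mathrm P}(NV).\tag{A.13}$$

We now account for the factors. Let $z=\Sigma_u^{1/2}\mathbb M_\beta\widehat\Sigma_u^{-1/2}g(\widehat\tau)$, so that $S(w_g)=z^\top\theta/(\sqrt n\|z\|)$. We claim that, for some fixed $c>0$,

$$\|z-z^0\|=O_{\mathrm P}(N^{-c}\sqrt{NV}).\tag{A.14}$$

With $e_t=\alpha+u_t$, we have $\mathbb M_\beta r_t=e_t-\mathbb P_\beta e_t$. By Assumption 1(c), $|(\mathbb P_\beta e_t)_i|\le O_{\mathrm P}(N^{-1})\|\beta^\top e_t\|$ uniformly in $i$ and $t$. Taking expectations given $(\beta,\Sigma_u)$ shows that $n^{-1}\sum_{t\le n}\|\beta^\top e_t\|^2=O_{\mathrm P}(N)$. So the projection changes each asset's sample mean and standard deviation by $O_{\mathrm P}(N^{-1/2})$, uniformly. Hence

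$$\max_i|\widehat\sigma_i-\sigma_iR_i|=O_{\mathrm P}(N^{-1/2}),\qquad\max_i|\widehat\tau_i-\tau_i|=O_{\mathrm P}(\sqrt{n/N}).\tag{A.15}$$

Let $p$ be the piecewise linear function defining $g$. It is $\ell^5$-Lipschitz and vanishes beyond $2\sqrt\ell$. With probability tending to one,

$$|g(\widehat\tau_i)-g_i|\le C\ell^6e^{p(|\tau_i|)}|\widehat\tau_i-\tau_i|\quad\text{for all }i.$$

On $|x|>\ell^{-5}$, we have $e^{p(|x|)}\le2\ell^5|g(x)|$. By (B.2) and symmetry, the density of $\tau$ divided by $k(0,x)$ is nondecreasing in $|x|$. Thus $\mathrm P(|\tau|\le\ell^{-5})\le2\,\mathrm P(\ell^{-5}<|\tau|\le2\ell^{-5})$. As $p$ varies by at most $2$ on $[0,2\ell^{-5}]$, it follows that $\mathrm Ee^{2p(|\tau|)}\le C\ell^{10}V$. Therefore

$$\|g(\widehat\tau)-g(\tau)\|=O_{\mathrm P}\big(\ell^{11}\sqrt{n/N}\,\sqrt{NV}\big).$$

Next, the variables $z_i^0\mathbb 1\{R_i\ge1/2\}$ are i.i.d., centered, and independent of $(\beta,\Sigma_u)$, with variance at most $4V$. They all equal $z_i^0$ with probability tending to one. Since $\mathbb P_\beta$ has rank $K$, we get $\|\mathbb P_\beta\Sigma_u^{-1/2}z^0\|^2=O_{\mathrm P}(V)$. These bounds, (A.15), and $n\le N^{d'}$ prove (A.14).

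By (A.5), $\sum_i\psi_i^2=O_{\mathrm P}(N^{1+o(1)}V)$. So (A.14) allows us to replace $z^0$ by $z$ in (A.13).

Finally, $z$ is a function of $\beta$, $\Sigma_u$, and $(s_i+\varepsilon_{it})_{i\le N,t\le n}$. Given these, the $\theta_i$ are independent, with means $\psi_i$ and variances at most $c_N^2n$. Thus $\sum_iz_i(\theta_i-\psi_i)=o_{\mathrm P}(NV)$, and

$$2z^\top\theta-\|z\|^2\ge(1-o_{\mathrm P}(1))NV.$$

When the left side is positive, $S(w_g)$ is positive and $nS(w_g)^2$ is at least as large as the left side. Together with (A.5), this proves (A.12).

**Step 6.** Condition on $\alpha$, $\beta$, $\Sigma_u$, and the idiosyncratic shocks of the first $n$ periods. For each nonzero $w_g$, factor neutrality gives

$$\widehat S_g=(w_g^\top\Sigma_uw_g)^{1/2}\,\big(S(w_g)+\zeta_g\big),\qquad\zeta_g\sim\mathcal N(0,1/m).$$

By (A.15), the first factor is $1+o_{\mathrm P}(1)$, uniformly in $g$. A union bound gives

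$$\max_g\zeta_g^2=O_{\mathrm P}(\log|\mathcal D|/m)=O_{\mathrm P}(h^4\ell^{3/2}/T)=o_{\mathrm P}(1).$$

Consequently $\max(\widehat S_{\widehat g},0)\simeq M$ and $S(\widehat w)\simeq M$. Substitution into the definition of $U$ gives $2\kappa U(\widehat w)\simeq M^2$. The theorem follows from (A.12). ∎

### A.3 Proofs of Corollaries 1 and 2

A counterexample along a subsequence suffices for each impossibility claim, since we can set $s_i=0$ and $\sigma_i=1$ for the remaining $N$. Upper bounds on utility follow from $2\kappa U\le S^2$.

*Proof of Corollary 1.* If $T\le\ell^3$ along a subsequence, apply Theorem 1 with $\nu_0=h\ell$ and $\bar S=1/\lambda$. Then $\ell^2/\nu-\ell^2/T\to0$. Hence $\lambda S^{\rm OPT}\to1$, while $|S(w)|\le1+o_{\mathrm P}(1)$ for every feasible $w$.

Otherwise $\lambda\to1$. Take the factors of Example 1, $\sigma_i=1$, and $s_i=\pm T^{-1/2}$ with equal probabilities. Then $S^{\rm OPT}\to\infty$, and the claim follows by applying (1) to $w$ and $-w$. ∎

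*Proof of Corollary 2.* If $T/\ell^2\to\infty$, then $\lambda\to1$, and Theorem 2 and (1) show that $\widehat w$ satisfies (2). Otherwise $T/\ell^2$ is bounded along a subsequence. Apply Theorem 1 there with $\nu_0=\ell^{7/4}$ and $\bar S=1$. The factor $e^{-\ell^2/(4\nu)}$ is bounded away from one, so (2) fails. This proves (a).

Part (b) follows from Theorem 2, because $\lambda$ is bounded away from zero.

For (c), take $\nu_0=\ell^{7/4}$ and $\bar S=e^{\ell^2/(8\nu)}$. Then $\bar S\to\infty$ and $\bar S\le e^{\sqrt\ell}$, while $e^{-\ell^2/(4\nu)}\bar S\to0$. Theorem 1 gives the result. ∎

## Appendix B Lemmas Supporting Section A.2

Lemmas B1 and B2 hold for every bounded symmetric $G$, once $N$ exceeds an absolute constant. Recall that $b=\sqrt{2\ell}+1$. Lemmas B3 and B4 use the setting of Section A.2.

**Lemma B1.** *With $X=\theta+Z$,*

$$\mathrm E[X^2;|X|>b]\le3J+1/N,\qquad\mathrm E[e^{|Z|}X^2;|X|>b+1]\le C(J+1/N).$$

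*Proof.* Let $u=\sqrt B-\int\sqrt B\,\phi$. Then $\int u'^2\phi=J/4$, and the Gaussian Poincaré inequality gives $\int u^2\phi\le J/4$. Integration by parts yields

$$\int x^2u^2\phi=\int u^2\phi+2\int xuu'\phi\le\int u^2\phi+\frac12\int x^2u^2\phi+2\int u'^2\phi.$$

Hence $\int x^2u^2\phi\le3J/2$. Since $\int\sqrt B\,\phi\le1$, we have $B\le2u^2+2$. The first claim follows because $\mathrm E[Z^2;|Z|>b]=o(1/N)$.

For the second claim, it suffices to show that

$$\mathrm E_\theta[e^{|Z|}X^2;|X|>b+1]\le C\,\mathrm E_\theta[X^2;|X|>b].$$

If $|\theta|\ge b$, the left side is at most $C\theta^2$, and the expectation on the right is at least $\theta^2/2$. If $|\theta|<b$, the identity $e^z\phi(z)=\sqrt e\,\phi(z-1)$ gives

$$\mathrm E_\theta[e^{|Z|}X^2;X>b+1]=\sqrt e\,\mathrm E_\theta[(X+1)^2;X>b]\le4\sqrt e\,\mathrm E_\theta[X^2;X>b].$$

The negative tail is handled in the same way. ∎

**Lemma B2.** *Let $\Lambda=\ell/2+2\sqrt\ell$. For $0<v_1\le v_2\le2$,*

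$$J(v_2)+1/N\ge(v_1/v_2)^\Lambda\,\big(J(v_1)+1/N\big).$$

*Proof.* We may assume that $\theta$ is not identically zero. Both $f_v$ and $\psi_vf_v$ solve the heat equation, so $\partial_vF_v=\frac12F_v''-\psi_v'^2f_v$. Hence

$$J'(v)=-\int\psi_v'^2f_v.$$

This is the known formula for the derivative of the minimum mean-square error (Guo et al., 2011). We will show that, at $v=1$,

$$I:=\int\psi'^2f\le\Lambda J+C/N.\tag{B.1}$$

Applied to $\theta/\sqrt v$, this gives $-J'(v)\le\Lambda J(v)/v+C/N\le(\Lambda/v)(J(v)+1/N)$. Integrating proves the lemma.

To prove (B.1), observe that

$$\frac{B'(x)}x=\frac12\int\int_{-1}^1\theta^2e^{-\theta^2/2}e^{\theta xu}\,du\,dG(\theta)$$

is log-convex. Since $(\log B)''=\psi'$, we obtain $(\log|\psi|)''\ge-x^{-2}-\psi'$ for $x\ne0$. Equivalently,

$$\psi\psi''-\psi'^2\ge-\psi^2/x^2-\psi^2\psi'.$$

Integrate against $f$. The function $\psi$ and its derivatives are bounded, and $f'=(\psi-x)f$. So

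$$\int\psi\psi''f=-I+\int(x-\psi)\psi\psi'f.$$

The terms involving $\psi^2\psi'$ cancel, which leaves

$$2I\le\int x\psi\psi'f+\int\frac{\psi^2}{x^2}f.$$

In the first integral, the region $|x|\le b+1$ contributes at most $(b+1)\sqrt{IJ}\le I+(b+1)^2J/4$. On the remaining region, use $|\psi(x)|\le|x|+\mathrm E(|Z|\mid X=x)$ and $\psi'(x)=\mathrm{Var}(Z\mid X=x)$. These give $|x\psi\psi'|\le Cx^2\,\mathrm E(e^{|Z|}\mid X=x)$. By Lemma B1, this region contributes at most $C(J+1/N)$.

In the second integral, the region $|x|>1$ contributes at most $J$. For $|x|\le1$, the integrand is $\phi\,(B'/x)^2/B$. Put $\omega=\mathrm E\min(\theta^2,1)$. Then $B\ge1-\omega$ and

$$\frac{B'(x)}x\le\int\theta^2e^{-\theta^2/2}\cosh(\theta x)\,dG\le C\omega.$$

Cauchy–Schwarz applied to the middle expression also gives $(B'/x)^2\le CB$. Use the first two bounds when $\omega\le1/2$, and the last one otherwise. In both cases, $(B'/x)^2/B\le C\omega^2$. Finally, $\sqrt J\ge\mathrm E[\theta\,\mathrm{sgn}X]\ge\omega/2$. So the second integral is at most $CJ$.

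Altogether, $I\le\{(b+1)^2/4+C\}J+C/N$. Since $(b+1)^2/4=\ell/2+\sqrt{2\ell}+1$, this proves (B.1). ∎

**Lemma B3.** *Uniformly over $|x|\le L$, $|\theta|\le L$, and $|v-v(x)|\le L/n$,*

$$k(\theta,x)=(1+o(1))\,\phi_v(x-\theta),$$

$$k(\theta,x)-k(-\theta,x)=(1+o(1))\{\phi_v(x-\theta)-\phi_v(x+\theta)\}.$$

*Proof.* We have $k(\theta,x)=\mathrm E[R\,\phi(xR-\theta)]$, and $R$ has density proportional to $r^{n-2}e^{-nr^2/2}$. A change of scale gives, for all $x$ and $\theta$,

$$k(\theta,x)=k(0,x)\,e^{-\theta^2/2}\,\mathrm Ee^{\theta yW},\qquad y=\frac{x}{\sqrt{1+x^2/n}},\qquad nW^2\sim\chi^2_n,\tag{B.2}$$

where $k(0,x)=\phi(0)\,\mathrm E[R]\,(1+x^2/n)^{-n/2}$.

Since $1+\log W\le W\le(1+W^2)/2$, the quantity $\mathrm Ee^{zW}$ lies between

$$e^z\Big(\frac2n\Big)^{z/2}\frac{\Gamma((n+z)/2)}{\Gamma(n/2)}\qquad\text{and}\qquad e^{z/2}\Big(1-\frac zn\Big)^{-n/2}.$$

For $|z|\le L^2$, both have logarithm $z+z^2/(4n)+O(\ell/n+\ell^3/n^2)$. Thus, uniformly over $|z|\le L^2$,

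$$\mathrm Ee^{zW}=(1+o(1))e^{z+z^2/(4n)},\qquad\mathrm E\sinh(zW)=(1+o(1))e^{z^2/(4n)}\sinh z.\tag{B.3}$$

The second relation follows from the first when $|z|\ge1$. When $|z|<1$, it follows from $\mathrm E|\sinh(zW)-\sinh z|\le|z|\,\mathrm E[|W-1|e^{1+W}]=o(|z|)$.

In the stated range, both $1/v$ and $y/x$ equal $1-x^2/(2n)+o(1/\ell)$. Consequently,

$$k(0,x)=(1+o(1))\phi_v(x),\qquad-\frac{\theta^2}2+\frac{\theta^2y^2}{4n}=-\frac{\theta^2}{2v}+o(1),\qquad\theta y=\frac{\theta x}v\,(1+o(1/\ell)).$$

Substitute these relations and (B.3) into (B.2). The first claim follows because $|\theta x|\le L^2$. The second follows in the same way, using $z\coth z\le1+|z|$ to compare $\sinh(\theta y)$ with $\sinh(\theta x/v)$. ∎

The last lemma uses the piecewise linear approximation idea that underlies entropy bounds for convex functions (Bronshtein, 1976).

**Lemma B4.** *For each $a\in\mathcal A$, there is $g_a\in\mathcal D$ such that:*

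*(a) $g_a=(1+o(1))\psi^\circ$ on $|x|\le a+1$, uniformly in $x$ and $a$;*

*(b) $|g_a|\le2L$ on $|x|\le a+2$;*

*(c) $g_a(x)=x$ on $|x|\ge a+2$.*

*Proof.* By (B.2) and symmetry,

$$p^\circ(x):=\log\frac{\psi^\circ(x)}x=\log\frac yx+P_1(y)-P_2(y),$$

where

$$e^{P_1(y)}=\int\theta e^{-\theta^2/2}\,\frac{\mathrm E\sinh(\theta yW)}y\,dG^\circ,\qquad e^{P_2(y)}=\int e^{-\theta^2/2}\,\mathrm E\cosh(\theta yW)\,dG^\circ.$$

Both integrals are even, positive mixtures of exponentials in $y$. Hence $P_1$ and $P_2$ are even and convex. For $0\le y\le2\sqrt\ell$, (B.3) gives

$$0\le P_j'(y)\le P_j(y+1)-P_j(y)\le L+\frac{L^2(2y+1)}{4n}+o(1)\le2L.$$

On $[0,2\sqrt\ell]$, the derivatives of $y$ and $\log(y/x)$ with respect to $x$ are monotone and bounded by one in absolute value. So $(p^\circ)'$ has supremum norm and total variation at most $CL$ there. By (A.4), $N^{-2}/3\le e^{p^\circ(0)}\le L^2$. Hence $|p^\circ|\le C\ell$ on this interval.

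Partition $[0,a+1]$ into $O(h\sqrt\ell)$ intervals of length at most $1/h$, on each of which $(p^\circ)'$ varies by at most one. The linear interpolant differs from $p^\circ$ by at most $1/h$.

Replace each knot by its neighbors on the grid $\lceil\ell\rceil^{-2}\mathbb Z$, leaving knots already on the grid in place. Interpolate the first interpolant at the new knots, and round the values to the grid. This at most doubles the number of knots and adds an error of $O(L/\ell^2)$. Finally, add the knot $a+2$ with value zero, and set $p=0$ beyond it.

The resulting $g_a(x)=xe^{p(|x|)}$ belongs to $\mathcal D$ and satisfies (a) and (c). Property (b) follows because $|\psi^\circ|\le L$ and $e^{p}\le\max\{1,e^{p(a+1)}\}$ on $[a+1,a+2]$. ∎
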